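\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{hyp}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Lz}{\mathcal L}
\newcommand{\Hc}{\mathcal H}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\fe}{\mathrm{fe}}
\newcommand{\wh}{\widehat w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Price of Heterogeneity-Robustness in Difference-in-Differences with Continuous Treatments and no Stayers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

When a treatment such as temperature moves for every unit at every date, researchers seem to face a choice between precision and interpretability. Two-way fixed effects (TWFE) regressions are precise, but their expectation may be negative when all effects are positive \citep{dcdh2020}. \cite{nostayers} instead use as controls the units whose treatment barely moves. With $n$ units, their nonparametric estimator converges at the rate $n^{2/5}$, and they return to $n^{1/2}$ through a parametric model. They cover two periods, one treatment and no dynamic effects.

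This paper determines how much precision must be given up to be sure of estimating a convex combination of effects. We depart from their framework in two ways. We assume parallel trends at every dose, which is stronger than their condition. We also let the design choose the convex weights, so our estimand is not theirs. In return, we allow for $T$ periods and any fixed number of treatments or lags, each receiving a positive total weight chosen by the researcher. Dose-response functions need be neither linear nor smooth. We obtain three results.

First, we give an estimator with no tuning parameter whose expectation is exactly a convex combination of slopes. It exists whenever any such estimator does, linear or not, and it has the smallest variance among them when effects happen to be constant and errors are i.i.d.\ normal.

Second, and this is our main result, robustness can be asymptotically free. Suppose that the treatment is the sum of bounded unit and period effects and a weakly dependent shock, and that $n$ and $T$ grow. With one treatment and homoskedastic uncorrelated errors, the variance of our estimator is that of TWFE times $1+O_P(1/n+1/T)$, and this rate is sharp. With several treatments or lags and identically distributed continuous shocks, we find the worst-case limit of the variance ratio, and a necessary and sufficient condition for it to equal one. With normal shocks that condition holds, and the number of treatments enters our rate only through a logarithmic factor.

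Third, with $T$ fixed and i.i.d.\ units, there are no intermediate rates. Under moment conditions, either no robust estimator exists at any sample size, or ours is root-$n$ asymptotically normal around its estimand.

The closest earlier result is that of \cite{fabre}: with a binary treatment and static effects, TWFE has nonnegative weights if both potential outcomes follow parallel trends. This fails with a continuous treatment. \cite{chamberlain}, \cite{graham} and \cite{dclei} allow for heterogeneous effects that are linear in the treatment, and \cite{cdghn} average regularized unit-level series estimators. Our robustness criterion is in the spirit of \cite{blandhol}. Choosing the estimand for precision is an idea of \cite{crump}, see also \cite{ghk}. \cite{ai} compute sign-constrained panel weights by quadratic programming for binary treatments.

\section{Set-up, assumptions and parameters of interest}

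Unit $i\in\{1,\dots,n\}$ receives treatments $X_{it}\in\R^p$ at period $t\in\{1,\dots,T\}$. When $p=1$ we write $D_{it}$ for $X_{it}$. When $p>1$, $X_{it}$ may contain several treatments, or one treatment and its lags, $X_{it}=(D_{it},\dots,D_{i,t-p+1})'$. We call $\bX=(X_{it})_{i,t}$ the design. Inequalities between vectors hold coordinate by coordinate, and a function is nondecreasing if it is so in each coordinate.

\begin{hyp}\label{h:lags} (Finitely many treatments and lags)
The potential outcome of $i$ at $t$ is a function $Y_{it}(x)$ of $x\in\R^p$, we observe $Y_{it}=Y_{it}(X_{it})$, and $m_{it}(x):=E[Y_{it}(x)|\bX]$ is finite.
\end{hyp}

\begin{hyp}\label{h:pt} (Parallel trends at every dose)
For all $x$ and $t\ge2$, $m_{it}(x)-m_{i,t-1}(x)$ does not depend on $i$.
\end{hyp}

Assumption \ref{h:pt} is equivalent to
\begin{equation}\label{eq:add}
m_{it}(x)=\alpha_i(x)+\gamma_t(x)
\end{equation}
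for some functions $\alpha_i$ and $\gamma_t$. These functions are unrestricted and may depend on $\bX$. Thus, units may select on their effects, and treatments or lags may interact. Effects may vary across units and over time, but they must evolve in the same way for all units. \cite{nostayers} impose parallel trends only at the baseline dose, which avoids this last restriction. The additive structure \eqref{eq:add} is the one that \citet[Section 2.3]{stayers} use to derive that weaker condition from a Roy model.

A \emph{slope of treatment $k$} is a ratio $[m_{it}(x+\delta e_k)-m_{it}(x)]/\delta$, where $\delta>0$ and $e_k$ is the $k$th basis vector. Fix $\pi\in\R^p$ with strictly positive coordinates summing to one. An estimator $\widetilde\theta$ is \emph{robust} if, under Assumptions \ref{h:lags}-\ref{h:pt} and for all $\beta\in\R^p$,
\begin{equation}\label{eq:robust}
\text{for each $k$, all slopes of treatment $k$ are at least }\beta_k\quad\Longrightarrow\quad E[\widetilde\theta|\bX]\ge\pi'\beta,
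\end{equation}
and the same holds with both inequalities reversed. When $p=1$, this says that $E[\widetilde\theta|\bX]$ lies between the smallest and the largest slope. When effects are constant, meaning that all slopes of treatment $k$ equal $\beta_k$, it implies that $\widetilde\theta$ is unbiased for $\pi'\beta$. With lags and $\pi_k=1/p$, for instance, $p\,\pi'\beta$ is the effect of a permanent increase in the treatment. Our parameters of interest are the expectations of robust estimators.

\section{Efficient robust estimation}

We equip $n\times T$ arrays with the inner product $\ip wy=\sum_{i,t}w_{it}y_{it}$ and its norm. Rows are units and columns are periods. We write $\bX'w=\sum_{i,t}w_{it}X_{it}$ and $\bX\lambda=(\lambda'X_{it})_{i,t}$. Let
\begin{align*}
\M&=\big\{(m_{it}(X_{it}))_{i,t}:\ \text{\eqref{eq:add} holds and every $m_{it}$ is nondecreasing}\big\},\\
\K&=\big\{w:\ \ip w\mu\ge0\ \text{ for all }\mu\in\M\big\}.
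\end{align*}
We show in the appendix that both sets are polyhedral cones. Consider the quadratic program
\begin{equation}\label{eq:qp}
V=\min\big\{\|w\|^2:\ w\in\K,\ \bX'w=\pi\big\},
\end{equation}
with $V=\infty$ if it is infeasible. When $V<\infty$, let $\wh$ be its solution, and define
$$\widehat\theta=\ip{\wh}{Y},\qquad \theta=E[\widehat\theta|\bX].$$
Finally, let $\varepsilon_{it}=Y_{it}-m_{it}(X_{it})$ denote the errors.

\begin{thm}\label{t:bound}
Suppose that Assumptions \ref{h:lags}-\ref{h:pt} hold, and fix any design $\bX$.
\begin{enumerate}
\item If $V<\infty$, $\theta$ is a weighted average of slopes. The weights are nonnegative, depend only on $\bX$, and those on treatment $k$ sum to $\pi_k$. Hence $\widehat\theta$ is robust.
\item If $V<\infty$, effects are constant and the errors are i.i.d.\ $\mathcal N(0,\sigma^2)$ given $\bX$, then every robust estimator $\widetilde\theta$ satisfies $\Var(\widetilde\theta|\bX)\ge\sigma^2V=\Var(\widehat\theta|\bX)$.
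\item If $V=\infty$, no estimator is robust.
\end{enumerate}
\end{thm}

Theorem \ref{t:bound} reduces the price of robustness to one number. Let $\Lz$ be the space of arrays whose rows and columns all sum to zero. Since $\M$ contains the unit and period dummies and their opposites, $\K\subset\Lz$. If we replace $\K$ by $\Lz$ in \eqref{eq:qp}, the solution $w^\fe$ gives the TWFE estimator of $\pi'\beta$. Let $V^\fe=\|w^\fe\|^2$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
V-V^\fe=\|\wh-w^\fe\|^2 .
\end{equation}
The ratio $V/V^\fe$ is the relative variance of the two estimators with homoskedastic and uncorrelated errors. It can be computed before seeing any outcome. It also matters with other errors. If $V/V^\fe\to1$ and the eigenvalues of $\Var(\varepsilon|\bX)$ are bounded away from zero and infinity, \eqref{eq:pyth} implies that the two centered estimators differ by a negligible fraction of a standard error.

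\medskip
When $p=1$, $\widehat\theta$ has a simple form. By Lemma \ref{l:scalar} in the appendix, it is the instrumental-variable estimator $\ip rY/\ip rD$, where $r$ is the residual from the least-squares fit
$$D_{it}\approx f_i(D_{it})+g_t(D_{it})$$
over all \emph{nonincreasing} functions $f_i$ and $g_t$. TWFE is the same estimator with $f_i$ and $g_t$ restricted to be constant. The residual $r$ can be computed by alternating monotone regressions on rows and on columns \citep{dykstra}.

\medskip
Without stayers, the restriction $\pi>0$ is needed. Suppose that $\pi_k=0$ and that no unit receives the same value of treatment $k$ twice. For any array $\mu$, both $C\bX e_k+\mu$ and $C\bX e_k-\mu$ then belong to $\M$ for $C$ large, so $V=\infty$. One treatment can receive a small weight, but not a zero weight.

\section{Long panels}

We now treat the design as random and let $N:=\min(n,T)\to\infty$, with no restriction on $n/T$. Below, $B\ge1$ is a fixed constant.

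\begin{hyp}\label{h:design} (Additive design)
$X_{it}=a_i+b_t+U_{it}$, where $a_i$ and $b_t$ are nonrandom, $|a_i|\le B$, $|b_t|\le B$ and $E[U_{it}]=0$.
\end{hyp}

With temperatures, $a_i$ is a county's climate, $b_t$ is a national shock and $U_{it}$ is local weather. The assumptions of this section only serve to evaluate $\widehat\theta$. It is robust whether or not they hold.

\subsection{One treatment}

\begin{hyp}\label{h:scalar} (Weakly dependent scalar shocks)
$p=1$, $E|U_{it}|\ge1/B$ and $E[U_{it}^2]\le B$. For any set $A$ of cells within one row or one column, the variances of $\sum_AU_{it}$, $\sum_A|U_{it}|$ and $\sum_AU_{it}^2$ are at most $B|A|$.
\end{hyp}

This allows for heteroskedastic shocks, with short-range serial and spatial correlation.

\begin{thm}\label{t:scalar}
If Assumptions \ref{h:design}-\ref{h:scalar} hold and $N\to\infty$,
$$\frac{V}{V^\fe}=1+O_P\Big(\frac1n+\frac1T\Big).$$
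Moreover, some designs satisfying these assumptions have $V/V^\fe-1\ge(1+o_P(1))(1/n+1/T)$.
\end{thm}

Theorem \ref{t:scalar} does not say that TWFE can be trusted in these designs. We show after its proof that the expectation of TWFE can be negative and of order $T^{-1/2}$ while all slopes lie in $[0,1]$. This is of the order of $\sqrt n$ standard errors. The correction $\wh-w^\fe$ rules out such reversals, at a vanishing relative cost in variance.

\subsection{Several treatments and dynamic effects}

\begin{hyp}\label{h:vector} (Weakly dependent vector shocks)
Each $U_{it}$ has the law of a fixed vector $U$, which has a density on $\R^p$ and a finite variance $\Sigma$. There is a fixed $\chi\ge1$ such that, for all nonnegative measurable functions $f_{it}$,
$$E\Big[\prod_{i,t}f_{it}(U_{it})\Big]\le\prod_{i,t}\big(E[f_{it}(U)^\chi]\big)^{1/\chi}.$$
\end{hyp}

By H\"older's inequality, the last condition holds if the cells can be split into $\chi$ classes, with independent shocks within each class. This covers finite-range dependence, including that created by stacking lags of independent shocks. It also holds if the shocks are jointly normal and the variance of the stacked vector $(U_{it})_{i,t}$ is at most $\chi(I_{nT}\otimes\Sigma)$ \citep[Theorem 1]{cdp}. This covers lags of stationary Gaussian autoregressions that are independent across units.

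Let $\Hc$ be the set of functions $h$ such that $E[h(U)^2]<\infty$ and $E[h(U)g(U)]\ge0$ for all bounded nondecreasing $g$. For $y\in\R^p$, define
$$v(y)=\inf\big\{E[h(U)^2]:\ h\in\Hc,\ E[h(U)U]=y\big\},\qquad h_y(u)=y'\Sigma^{-1}u.$$

\begin{thm}\label{t:vector}
Suppose that Assumptions \ref{h:design} and \ref{h:vector} hold, $p$ and $\pi$ are fixed, and $N\to\infty$.
\begin{enumerate}
\item $v(\pi)<\infty$ and $nTV\le v(\pi)+o_P(1)$. If all $a_i$ and $b_t$ are zero, $nTV\to v(\pi)$ in probability.
\item If $h_\pi\in\Hc$, then $V/V^\fe\to1$ in probability. This is so if $U$ has independent coordinates or is normal. If $h_\pi\notin\Hc$ and all $a_i$ and $b_t$ are zero, $V/V^\fe$ has a probability limit larger than one.
\item If $U$ is normal,
$$\frac V{V^\fe}=1+O_P\Big(\frac{(\log N)^{(p+3)/2}}{N}\Big).$$
\item If $U$ is normal, Assumptions \ref{h:lags}-\ref{h:pt} hold, and the gradients of all $\alpha_i$ and $\gamma_t$ are bounded by $B$ and $B$-Lipschitz,
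$$\theta=\frac1{nT}\sum_{i,t}\pi'\nabla m_{it}(X_{it})+o_P(1).$$
\end{enumerate}
\end{thm}

Point 1 shows that $\widehat\theta$ reaches the parametric rate for every $p$. The condition $h_\pi\in\Hc$ in Point 2 means that if $U$ were randomly assigned in a cross-section, the population least-squares coefficient in direction $\pi$ would never have the wrong sign. It always holds when $p=1$ \citep{yitzhaki}. Under this condition, exact robustness in the panel is asymptotically free, even though dose-response functions may depend arbitrarily on the design.

Point 3 contrasts with methods based on quasi-stayers, since units whose $p$ treatments all barely move become very rare as $p$ grows. The proof does not look for such units. It compares cells whose treatments all lie above a reference dose with cells whose treatments all lie below it. Up to a small remainder, the TWFE weights split into a polylogarithmic number of such comparisons. A flow argument then balances each of them exactly across units and periods, without changing any sign.

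Point 4 gives $\theta$ a familiar meaning: it approaches the unweighted average marginal effect. We do not claim that the remainder is small relative to the standard error, so inference concerns $\theta$ itself.

\section{Short panels}

We now fix $T$ and let $n\to\infty$. Let $X_i$, $Y_i$, $\varepsilon_i$ and $\wh_i$ collect unit $i$'s values over time.

\begin{hyp}\label{h:iid} (Random sampling)
The $(X_i,Y_i)$ are i.i.d., with finite second moments.
\end{hyp}

\begin{hyp}\label{h:err} (Bounded treatments, regular errors)
$X_i$ is bounded. For any unit vector $c\in\R^T$, $E[(c'\varepsilon_i)^2|X_i]\ge1/B$ and $E[(c'\varepsilon_i)^4|X_i]\le B$.
\end{hyp}

Let $s^2=\Var(\widehat\theta|\bX)$. Let $(\widehat\tau,\widehat\beta)$ be any statistic in $\R^{T+p}$ that converges in probability to a constant, typically the TWFE period effects and coefficients, and let
$$\widehat s^{\,2}=\sum_i\Big(\sum_t\wh_{it}\big(Y_{it}-\widehat\tau_t-\widehat\beta'X_{it}\big)\Big)^2.$$

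\begin{thm}\label{t:short}
If Assumptions \ref{h:lags}, \ref{h:pt} and \ref{h:iid} hold, $1/(nV)$ converges almost surely to a constant $\mathcal I\in[0,\infty)$. Moreover:
\begin{enumerate}
\item If $\mathcal I=0$, then almost surely no robust estimator exists, whatever $n$.
\item $\mathcal I>0$ if, for some periods $t\ne t'$ and some $z\in\R^p$, $(z,z)$ is interior to the support of $(X_{it},X_{it'})$.
\item If $\mathcal I>0$, $\widehat\theta$ and $\theta$ converge almost surely to the same constant.
\item If $\mathcal I>0$ and Assumption \ref{h:err} holds, $s$ is of order $n^{-1/2}$, $(\widehat\theta-\theta)/s\stackrel{d}{\longrightarrow}\mathcal N(0,1)$, and $\widehat s/s\ge1-o_P(1)$.
\end{enumerate}
\end{thm}

By Point 4, $\widehat\theta\pm1.96\,\widehat s$ covers $\theta$ with asymptotic probability at least 95\%. When $p=1$, the condition in Point 2 is a two-sided version of the quasi-stayer condition of \cite{nostayers}. With $p-1$ lags, it holds if $T\ge p+1$ and the treatment path has a positive density near a constant path.

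\section{Application to two-period designs}

We finally return to the case $T=2$ and $p=1$ studied by \cite{nostayers}. Let $\Delta D_i=D_{i2}-D_{i1}$, and label the periods so that $E[\Delta D_i]\ge0$.

\begin{thm}\label{t:two}
Suppose that Assumption \ref{h:iid} holds, $T=2$ and $p=1$. Suppose also that $\Delta D_i$ has a continuous distribution, takes both signs with positive probability, and is independent of $D_{i1}+D_{i2}$. Then there is a unique $c\ge0$ such that $E[\Delta D_i\,|\,\Delta D_i\notin[0,c]]=c$, and almost surely,
$$\frac{V^\fe}{V}\longrightarrow\frac{E\big[(\Delta D_i-c)^21\{\Delta D_i\notin[0,c]\}\big]}{\Var(\Delta D_i)}.$$
\end{thm}

In the limit, robustness costs as much as dropping from the first-difference regression the units whose treatment increases by less than $c$. The assumptions on the design hold if $(D_{i1},D_{i2})$ has a nondegenerate normal distribution with equal variances. When the mean of $\Delta D_i$ is $0$, $0.5$, $1$ or $2$ times its standard deviation, the limit is then approximately $1$, $0.98$, $0.86$ or $0.34$. Even with two periods, little is lost in this example unless most units move in the same direction.

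\section*{Appendix: proofs}

We write $\Pi_{\mathcal C}$ for the projection on a closed convex cone $\mathcal C$, $\bU$ for the array of shocks, $\widetilde\bU$ for its two-way demeaned version, and $h(\bU)=(h(U_{it}))_{i,t}$. We use two facts repeatedly. First, by Moreau's decomposition, $y-\Pi_{\mathcal C}y$ is the projection of $y$ on the polar cone of $\mathcal C$, and is orthogonal to $\Pi_{\mathcal C}y$. Second, if $w$ belongs to the cone $\K$ of a sub-panel, its extension by zeros belongs to $\K$. Constants $C$ do not depend on $n$ or $T$ and may change from line to line.

\subsection*{Proof of Theorem \ref{t:bound}}

Let $G\subset\R^p$ be the product of the sets of observed values of the $p$ treatments. Let $\phi$ be the finite vector of the values of all $\alpha_i$ and $\gamma_t$ on $G$. The array $\mu(\phi)=(m_{it}(X_{it}))_{i,t}$ is linear in $\phi$. So are the slopes $s_e(\phi)$ of the functions $m_{it}$ between adjacent points of $G$.

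If all $s_e(\phi)$ are nonnegative, extend each $\alpha_i$ and $\gamma_t$ to $\R^p$ by multilinear interpolation, after clipping each coordinate to its observed range. This operation is linear and preserves monotonicity, so every $m_{it}$ is nondecreasing. Hence
$$\M=\{\mu(\phi):\ s_e(\phi)\ge0\text{ for all }e\}.$$
Thus $\M$ and $\K$ are polyhedral, and each is the dual cone of the other.

\medskip
\emph{Point 1.} The linear form $\phi\mapsto\ip{\wh}{\mu(\phi)}$ is nonnegative when all $s_e(\phi)$ are. By Farkas' lemma, it equals $\sum_eW_es_e(\phi)$ for some $W_e\ge0$. Taking $m_{it}(x)=x_k$ shows that the weights on treatment $k$ sum to $e_k'\bX'\wh=\pi_k$.

\medskip
\emph{Point 2.} The constraints in \eqref{eq:qp} are linear, so the Kuhn-Tucker conditions hold: $\wh=\bX\lambda+\mu^*$ with $\lambda\in\R^p$, $\mu^*\in\M$ and $\ip{\wh}{\mu^*}=0$. Therefore $V=\lambda'\pi$.

Let $\mu^0$ be the mean of $Y$ under constant effects $\beta$. For $\eta\ge0$, let $P_\eta$ be the normal law with mean $\mu^0+\eta\wh$ and variance $\sigma^2I$. This law arises from functions satisfying \eqref{eq:add} whose slopes in treatment $k$ are at least $\beta_k+\eta\lambda_k$. By robustness, $E_\eta[\widetilde\theta]-E_0[\widetilde\theta]\ge\eta V$. The Cauchy-Schwarz inequality, applied as in \cite{chapman}, gives
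$$\eta^2V^2\le\Var_0(\widetilde\theta)\,\Var_0\Big(\frac{dP_\eta}{dP_0}\Big)=\Var_0(\widetilde\theta)\big(e^{\eta^2V/\sigma^2}-1\big).$$
Letting $\eta\downarrow0$ yields $\Var_0(\widetilde\theta)\ge\sigma^2V$.

\medskip
\emph{Point 3.} If $V=\infty$, $\pi$ lies outside the closed convex cone $\bX'\K$. So there is $\lambda$ with $\lambda'\pi>0$ and $\lambda'\bX'w\le0$ for all $w\in\K$, that is, $-\bX\lambda\in\M$. The zero array is then the mean of $Y$ in two models. In the first all slopes vanish, and in the second the slopes of treatment $k$ are at least $\lambda_k$. With the same errors in both, a robust estimator would have an expectation equal to $0$ and at least $\lambda'\pi$, a contradiction. $\Box$

\subsection*{Two lemmas on $\K$}

\begin{lem}\label{l:scalar}
Let $p=1$. Then $\M$ is the set of arrays $(\alpha_i(D_{it})+\gamma_t(D_{it}))_{i,t}$ with all $\alpha_i$ and $\gamma_t$ nondecreasing. An array $w$ is in $\K$ if and only if $w\in\Lz$ and, for every $x$, all row and column sums of $(w_{it}1\{D_{it}>x\})_{i,t}$ are nonnegative. Finally, $r:=D-\Pi_{-\M}D=\Pi_\K D$ satisfies $1/V=\|r\|^2$, and $\wh=r/\ip rD$ if $r\neq0$.
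\end{lem}

\emph{Proof.} Suppose that all $\alpha_i+\gamma_t$ are nondecreasing. Let $\psi$ be a function on $G$ whose increment between two adjacent points is the smallest of the corresponding increments of $\gamma_1,\dots,\gamma_T$. Then all $\gamma_t-\psi$ and $\alpha_i+\psi$ are nondecreasing on $G$, which proves the first claim. The second follows because a nondecreasing function on $G$ is a constant plus a nonnegative combination of the functions $1\{\cdot>x\}$. For the third, $\ip wD\le\ip wr\le\|w\|\,\|r\|$ for all $w\in\K$, with equality at $w=r$. $\Box$

\begin{lem}\label{l:ref}
Let $w\in\Lz$ and $z\in\R^p$. If $X_{it}\ge z$ whenever $w_{it}>0$, and $X_{it}\le z$ whenever $w_{it}<0$, then $w\in\K$.
\end{lem}

\emph{Proof.} By \eqref{eq:add}, $\sum_{i,t} w_{it}m_{it}(z)=0$. Hence
$$\sum_{i,t} w_{it}m_{it}(X_{it})=\sum_{i,t} w_{it}[m_{it}(X_{it})-m_{it}(z)].$$
Each term on the right is nonnegative if the $m_{it}$ are nondecreasing. $\Box$

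\medskip
The simplest case of Lemma \ref{l:ref} compares two units whose treatments move in opposite directions. That such comparisons can give convex weights was noted by \cite{fuzzy} in fuzzy designs.

\subsection*{Proof of Theorem \ref{t:scalar}}

Since $D-\bU$ is orthogonal to $\Lz\supset\K$, we have $1/V=\|\Pi_\K\bU\|^2$ and $1/V^\fe=\|\widetilde\bU\|^2$. Therefore
$$\|\bU\|^2-\min_{w\in\K}\|\bU-w\|^2=\frac1V\le\frac1{V^\fe}\le\|\bU\|^2 .$$
By Assumption \ref{h:scalar}, $\|\bU\|^2\ge(\sum_{i,t}|U_{it}|)^2/(nT)\ge nT/(2B^2)$ with probability approaching one. It thus suffices to construct $w\in\K$ with $E\|\bU-w\|^2\le C(n+T)$.

Let $\epsilon=1/(100B)$. Split the units into at most $C$ groups within which $a_i$ varies by at most $\epsilon$, and do the same for the periods with $b_t$. We construct $w$ separately on each product of two groups. Fix such a block, of size $n'\times T'$.

\medskip
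\emph{Step 1: construction.} Call a row or column of the block \emph{good} if, along it, the average of $U_{it}$ is in $[-\epsilon,\epsilon]$, that of $|U_{it}|$ is at least $99\epsilon$, and that of $U_{it}^2$ is at most $B+1$. By Chebyshev's inequality, a row is bad with probability at most $C/T'$, and a column with probability at most $C/n'$. Let $F$ be the event that the shares of bad rows and of bad columns are both at most $\epsilon^2/(B+1)$. By Markov's inequality, $P(F^c)\le C(1/n'+1/T')$.

On $F^c$, let $w=0$. On $F$, let $w$ be the two-way demeaned version of $\bU$ on the sub-panel of good rows and good columns, and zero elsewhere.

\medskip
\emph{Step 2: $w\in\K$.} Suppose that $F$ holds. By the Cauchy-Schwarz inequality, the discarded cells of a good row satisfy $\sum|U_{it}|\le\epsilon T'$. At least half of the row is retained. So along its retained cells, the average of $U_{it}$ is in $[-4\epsilon,4\epsilon]$ and that of $|U_{it}|$ is at least $98\epsilon$. The same holds for good columns.

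It follows that $|w_{it}-U_{it}|\le12\epsilon$ on the sub-panel. Hence all the $D_{it}-w_{it}$ lie in one interval of length $26\epsilon$. Also, the average of $|w_{it}|$ along each row and column is at least $86\epsilon$, so that of the positive part $w_{it}^+$ is at least $43\epsilon$.

Fix a row $i$ and a number $x$, and let $x_t=x-(D_{it}-w_{it})$. Then
$$\sum_tw_{it}1\{D_{it}>x\}=\sum_tw_{it}1\{w_{it}>x_t\}=-\sum_tw_{it}1\{w_{it}\le x_t\}.$$
This is nonnegative if all $x_t$ are nonnegative, or if all are nonpositive. Otherwise $|x_t|\le26\epsilon$ for all $t$. Then $w_{it}1\{w_{it}>x_t\}\ge w_{it}^+-26\epsilon$, and the sum is again nonnegative. The same argument applies to columns, so $w\in\K$ by Lemma \ref{l:scalar}.

\medskip
\emph{Step 3: cost.} Let $R_i$ and $S_t$ be the row and column sums of $\bU$ over the whole block, and let $Q$ be the sum of $U_{it}^2$ over discarded cells. On the sub-panel, $\|\bU-w\|^2$ is at most the sum, over its rows and columns, of the squared total of $\bU$ divided by the length. The squared total of a retained row is at most $2R_i^2$ plus $2T'$ times the row's contribution to $Q$, and similarly for columns. Thus, on $F$ and over the block,
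$$\|\bU-w\|^2\le C\Big(\sum_iR_i^2/T'+\sum_tS_t^2/n'+Q\Big).$$
The first two terms have total expectation at most $B(n'+T')$. For the remaining ones, we use
$$E[Z1_A]\le E[Z]P(A)+\sqrt{\Var(Z)P(A)}.$$
Applied to the sum of squares of a row or column and to the event that it is bad, this gives a bound $C$. Hence $E[Q1_F]\le C(n'+T')$.

Finally, the sum of squares over the block has mean at most $Bn'T'$. By Minkowski's inequality, its standard deviation is at most $n'T'\sqrt{B/\max(n',T')}$. Its expectation on $F^c$ is therefore at most $C(n'+T')$. Summing over blocks proves the first claim.

\medskip
\emph{Step 4: sharpness.} Let the $U_{it}$ be i.i.d.\ uniform on $[-1,1]$. Let $a_i$ and $b_t$ take values in $\{0,3\}$, both values being taken in each case. In every row, the periods with $b_t=3$ have the largest treatments. If $w\in\K$, its sum over these periods is thus nonnegative in each row. These sums add up to zero, so they all vanish. The same argument applies to columns.

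Hence $\K$ lies in the space of arrays with zero row and column sums within each of the four blocks. This space has dimension $(n-2)(T-2)$, and codimension $n+T-3$ in $\Lz$. So $1/V^\fe-1/V\ge\|\Pi\bU\|^2$, for a nonrandom orthogonal projection $\Pi$ of rank $n+T-3$. This quadratic form has mean $(n+T-3)/3$ and variance $O(n+T)$. Since $1/V\le\|\bU\|^2=(1+o_P(1))nT/3$, the second claim follows. $\Box$

\medskip
\emph{The sign reversal mentioned after Theorem \ref{t:scalar}.} In the design of Step 4, let half of the periods have $b_t=3$. Let $Z_i=\frac12(\sum_{t:b_t=3}U_{it}-\sum_{t:b_t=0}U_{it})$. These variables are i.i.d., symmetric, and have variance $T/12$. Take $\gamma_t=0$. If $Z_i<0$, let $\alpha_i$ rise linearly from $0$ to $1$ on $[a_i+1,a_i+2]$ and be flat elsewhere. Otherwise let $\alpha_i=0$. All slopes are in $[0,1]$, but the conditional expectation of TWFE is $\sum_{i:Z_i<0}(Z_i-\overline Z)/\|\widetilde\bU\|^2$. With probability approaching one, this is negative and of order $n\sqrt T/(nT)=T^{-1/2}$.

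\subsection*{Proof of Theorem \ref{t:vector}}

Let $S=\sum_Af_{it}(U_{it})$, for a nonrandom set of cells $A$ and functions $0\le f_{it}\le L$. By Assumption \ref{h:vector} and the convexity of the exponential, for all real $\lambda$,
$$E\big[e^{\lambda S/(\chi L)}\big]\le\exp\big\{(e^\lambda-1)E[S]/(\chi L)\big\}.$$
Chernoff's bound then gives, for $0<\eta<1$,
\begin{equation}\label{eq:chern}
P\big(|S-E[S]|>\eta E[S]\big)\le2\exp\big\{-\eta^2E[S]/(3\chi L)\big\}.
\end{equation}
By truncation, centered averages over $A$ of functions with a common integrable envelope tend to zero in $L^1$ as $|A|\to\infty$. They do so in $L^2$ if the envelope is square-integrable. In particular, $\|\bU-\widetilde\bU\|^2=o_P(nT)$ and $\widetilde\bU'\widetilde\bU/(nT)\to\Sigma$ in probability. Since $w^\fe=\widetilde\bU(\widetilde\bU'\widetilde\bU)^{-1}\pi$,
\begin{equation}\label{eq:fe}
nTV^\fe=\pi'\Sigma^{-1}\pi+o_P(1),\qquad\|nTw^\fe-h_\pi(\bU)\|^2=o_P(nT).
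\end{equation}

For $\delta>0$, call $\xi:\R^p\to\R$ a \emph{$\delta$-contrast} if it is bounded, $E[\xi(U)]=0$, and for some $z\in\R^p$,
$$\xi(u)>0\ \Rightarrow\ u\ge z+\delta\one,\qquad\xi(u)<0\ \Rightarrow\ u\le z-\delta\one.$$
A \emph{contrast} is a $\delta$-contrast for some $\delta>0$. Contrasts belong to $\Hc$, since $\xi(u)(g(u)-g(z))\ge0$ for nondecreasing $g$.

\begin{lem}\label{l:flow}
Let $\xi$ be a $\delta$-contrast with $|\xi|\le L$. There is a random $w\in\K$, equal to zero wherever $\xi(U_{it})=0$, such that
$$E\|w-\xi(\bU)\|^2\le CL^2\,nT\,\frac{\log(4N)}N,$$
where $C$ depends only on $\delta$, $B$, $p$ and $\chi$.
\end{lem}

\emph{Proof.} Group the units whose $a_i$ lie in the same cube of a grid of side $\delta$, and do the same for the periods. This gives at most $C$ blocks. In each block, $X_{it}-U_{it}$ is within $\delta$ of a fixed vector, in the sup norm. By Lemma \ref{l:ref}, an array supported on a block is therefore in $\K$ if it has zero row and column sums and each $w_{it}$ lies between $0$ and $\xi_{it}:=\xi(U_{it})$.

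Let $k\le N$ be the shorter side of a block. Cut its longer side into pieces of length between $k$ and $2k$. On each piece, take for $w$ the array closest to $\xi(\bU)$ among those just described. We show that the expected squared error, averaged over the cells of the piece, is at most $CL^2\log(4k)/k$. A block then contributes at most $CL^2\log(4N)\max(n,T)$, which proves the lemma.

Let $\rho=E[\xi(U)^+]=E[\xi(U)^-]$. We may assume that $\rho>0$. Note that $E[\xi(U)^2]\le2\rho L$, and define $\eta>0$ by
$$\eta^2=\frac{18\chi L\log(4k)}{\rho k}.$$
If $\eta\ge1$, the zero array has an expected squared error per cell of at most $2\rho L\le36\chi L^2\log(4k)/k$. Suppose then that $\eta<1$.

Form a directed graph whose vertices are the rows and the columns of the piece. It has an edge $i\to t$ of capacity $\xi_{it}^+$ and an edge $t\to i$ of capacity $\xi_{it}^-$. Let $A$ be a set of vertices, made of rows $I$ and columns $J$. The capacities leaving and entering $A$ are
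$$\mathrm{out}(A)=\sum_{I\times J^c}\xi_{it}^++\sum_{I^c\times J}\xi_{it}^-,\qquad \mathrm{in}(A)=\sum_{I\times J^c}\xi_{it}^-+\sum_{I^c\times J}\xi_{it}^+ .$$
Both have mean $\rho\nu$, where $\nu=|I||J^c|+|I^c||J|$. We take a union bound over all cuts, as in \cite{karger}.

Let $x$ and $y$ be the shares of rows in $I$ and of columns in $J$. Replacing $A$ by its complement exchanges $\mathrm{in}$ and $\mathrm{out}$, so we may assume that $x+y\le1$. Then $x+y-2xy\ge(x+y)/2$, which gives $\nu\ge k|A|/2$. By \eqref{eq:chern}, the probability that $\mathrm{in}(A)$ or $\mathrm{out}(A)$ falls outside $[(1-\eta)\rho\nu,(1+\eta)\rho\nu]$ is at most $4(4k)^{-3|A|}$. There are at most $(4k)^j$ sets of size $j$. Thus, with probability at least $1-4/(16k^2-1)\ge1-1/k$,
\begin{equation}\label{eq:cut}
\frac{1-\eta}{1+\eta}\,\mathrm{in}(A)\le\mathrm{out}(A)\quad\text{for all }A.
\end{equation}

The circulation theorem of \cite{hoffman} states the following. Given lower and upper bounds on each edge, with the former at most the latter, there is a flow between these bounds that is conserved at every vertex if and only if, for every $A$, the lower bounds entering $A$ sum to at most the upper bounds leaving $A$. Under \eqref{eq:cut}, there is therefore a conserved flow lying, on each edge, between $(1-\eta)/(1+\eta)$ times the capacity and the capacity.

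Let $w_{it}$ be the net flow from $i$ to $t$. Conservation means that the rows and columns of $w$ sum to zero. Also, $w_{it}$ lies between $0$ and $\xi_{it}$, and $|w_{it}-\xi_{it}|\le2\eta|\xi_{it}|$. When \eqref{eq:cut} fails, use the zero array. The expected squared error per cell is at most $8\eta^2\rho L+L^2/k\le CL^2\log(4k)/k$. $\Box$

\begin{lem}\label{l:dense}
Finite sums of contrasts are dense in $\Hc$ for the $L^2$ norm under the law of $U$. Moreover, every $y>0$ equals $E[\xi(U)U]$ for some contrast $\xi$.
\end{lem}

\emph{Proof.} Finite sums of contrasts form a convex cone. By the separation theorem, it suffices to take $g\in L^2$ with $E[\xi(U)g(U)]\ge0$ for all contrasts, and to show that $E[h(U)g(U)]\ge0$ for all $h\in\Hc$.

For any $z\in\mathbb Q^p$, the essential supremum of $g(U)$ on $\{U<z\}$ is at most its essential infimum on $\{U>z\}$. Otherwise, there would be $\delta>0$, $c\in\R$ and sets $A_-\subset\{u\le z-\delta\one\}$ and $A_+\subset\{u\ge z+\delta\one\}$ of positive probability, with $g>c$ on $A_-$ and $g<c$ on $A_+$. The contrast $1_{A_+}/P(U\in A_+)-1_{A_-}/P(U\in A_-)$ would then have a negative inner product with $g$.

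Hence there is a set $\Omega$ of probability one on which $u<u'$ implies $g(u)\le g(u')$. Let
$$g_0(u)=\sup\{g(u'):\ u'\in\Omega,\ u'<u\}\in[-\infty,\infty].$$
This function is nondecreasing and lower semicontinuous. For $u\in\Omega$ and $\eta>0$, we have $g_0(u)\le g(u)\le g_0(u+\eta\one)$. On each line of direction $\one$, $g_0$ has at most countably many jumps. Since $U$ has a density, Fubini's theorem gives $g(U)=g_0(U)$ almost surely. Truncating $g_0$ and passing to the limit yields $E[h(U)g(U)]\ge0$.

For the second claim, let $f$ be the density of $U$. Translations are continuous in $L^1$, so $\int\min\{f(u),f(u+\eta y)\}du>0$ for some $\eta>0$. There is then a set $A$ of Lebesgue measure $\ell>0$, contained in a cube of side $\eta\min_ky_k/2$, such that $f$ is bounded away from zero on $A$ and on $A+\eta y$. The function $\xi=(1_{A+\eta y}-1_A)/(\eta\ell f)$, set to zero outside these two sets, is a contrast with $E[\xi(U)U]=y$. $\Box$

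\medskip
For $h\in\Hc$, let $w_h=\Pi_\K h(\bU)/(nT)$. As $\K$ is a convex cone, Lemmas \ref{l:flow}-\ref{l:dense} and the triangle inequality give $E\|nTw_h-h(\bU)\|^2=o(nT)$. Since $\bX'w=\bU'w$ for $w\in\Lz$, we obtain, in probability,
\begin{equation}\label{eq:wh}
nT\|w_h\|^2\to E[h(U)^2],\qquad\bX'w_h\to E[h(U)U].
\end{equation}
Below we use the vectors $y^j=\pi/(2p)+\pi_je_j/2$, for $j=1,\dots,p$. They are strictly positive, form a basis of $\R^p$, and sum to $\pi$.

\medskip
\emph{Point 1.} By Lemma \ref{l:dense}, $v(y)<\infty$ for all $y>0$. Take $h,\xi_1,\dots,\xi_p\in\Hc$ with $E[h(U)U]=\pi$ and $E[\xi_j(U)U]=y^j$, and fix $\epsilon\in(0,1)$. Consider
$$w=(1-\epsilon)w_h+\sum_jc_jw_{\xi_j}.$$
By \eqref{eq:wh}, with probability approaching one the equation $\bX'w=\pi$ has a unique solution in $(c_j)_j$, and $c_j\to\epsilon$ in probability. Then $w$ is feasible in \eqref{eq:qp}, so
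$$\sqrt{nTV}\le(1-\epsilon)E[h(U)^2]^{1/2}+\epsilon\sum_jE[\xi_j(U)^2]^{1/2}+o_P(1).$$
Since $h$ and $\epsilon$ are arbitrary, $nTV\le v(\pi)+o_P(1)$.

For the converse, $v$ is convex and finite near $\pi$, so it has a subgradient $2\lambda$ at $\pi$. Thus, for all $h\in\Hc$,
$$v(\pi)\le2\lambda'\pi+E[h(U)^2]-2E[h(U)\lambda'U].$$
Take for $h$ the projection of $u\mapsto\lambda'u$ on $\Hc$. The polar cone of $\Hc$ is the closure of the set of bounded nonincreasing functions. By Moreau's decomposition,
\begin{equation}\label{eq:dual}
v(\pi)\le2\lambda'\pi-\inf_gE[(\lambda'U+g(U))^2],
\end{equation}
where $g$ ranges over bounded nondecreasing functions. If $\bX=\bU$, then $g(\bU)\in\M$, so $q=\bU\lambda+g(\bU)$ satisfies $\ip{\wh}q\ge\lambda'\pi$. Hence
$$nTV\ge2\ip{\wh}{q}-\frac{\|q\|^2}{nT}\ge2\lambda'\pi-E[(\lambda'U+g(U))^2]-o_P(1).$$
With \eqref{eq:dual}, this gives $nTV\ge v(\pi)-o_P(1)$.

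\medskip
\emph{Point 2.} If $E[h(U)U]=\pi$, then $E[h(U)^2]=\pi'\Sigma^{-1}\pi+E[(h(U)-h_\pi(U))^2]$. Since $\Hc$ is closed, $v(\pi)=\pi'\Sigma^{-1}\pi$ if $h_\pi\in\Hc$, and $v(\pi)>\pi'\Sigma^{-1}\pi$ otherwise. The claims on $V/V^\fe$ follow from Point 1, \eqref{eq:fe} and $V\ge V^\fe$.

If $U$ has independent coordinates, $\Sigma$ is diagonal. Conditioning on the other coordinates shows that $E[U_kg(U)]\ge0$ for all $k$ and all bounded nondecreasing $g$. So $h_\pi\in\Hc$. If $U$ is normal and $y>0$, write
\begin{equation}\label{eq:gauss}
U=\kappa Z+R,\qquad Z=\frac{h_y(U)}{\sqrt{y'\Sigma^{-1}y}},\qquad\kappa=\frac y{\sqrt{y'\Sigma^{-1}y}}>0.
\end{equation}
Here $Z$ is standard normal, and $R$ is independent of $Z$ and lies in a hyperplane. Given $R$, $g(U)$ is nondecreasing in $Z$. So $h_y\in\Hc$.

\medskip
\emph{Point 3.} Fix $y>0$ and use \eqref{eq:gauss}. Let $L=C_0\sqrt{\log(4N)}\ge2$, with $C_0$ so large that
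\begin{equation}\label{eq:tail}
E\big[Z^21\{|Z|>L\text{ or }|R|>L\}\big]\le C/N.
\end{equation}
Let $\varphi$ be the standard normal density, and define $\zeta\in(0,L)$ by $2\varphi(\zeta)=\varphi(0)+\varphi(L)$. Since $\varphi(0)+\varphi(2)<2\varphi(1)$, we have $\zeta>1$. Let
$$\psi_1(x)=x\,1\{x\in[-\zeta,0)\cup(\zeta,L]\},\qquad\psi_2(x)=-\psi_1(-x).$$
By the choice of $\zeta$, $\psi_1(Z)$ and $\psi_2(Z)$ have mean zero. They have disjoint supports and sum to $Z1\{|Z|\le L\}$.

Let $\delta=\min_k\kappa_k/4$. Cover the part of the support of $R$ where $|R|\le L$ with at most $CL^{p-1}$ disjoint cubes of side $2\delta$. If such a cube $Q$ has center $r$, then $\psi_1(Z)1\{R\in Q\}$, seen as a function of $U$, is a $\delta$-contrast with $z=r+\kappa/2$. Indeed, where it is positive, $Z>1$ and $U-z\ge\kappa/2-\delta\one\ge\delta\one$. Where it is negative, $Z<0$ and $U-z\le-\kappa/2+\delta\one\le-\delta\one$. Likewise, $\psi_2(Z)1\{R\in Q\}$ is a $\delta$-contrast with $z=r-\kappa/2$.

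Apply Lemma \ref{l:flow} to each of these contrasts and add the resulting arrays. The supports are disjoint, so the squared errors add. With \eqref{eq:tail}, this gives
\begin{equation}\label{eq:rate}
E\|nTw_{h_y}-h_y(\bU)\|^2\le C\,nT\,r_N,\qquad r_N:=\frac{(\log(4N))^{(p+3)/2}}N.
\end{equation}

Now let $w=\sum_jc_jw_{h_{y^j}}$, with $(c_j)_j$ solving $\bX'w=\pi$. By \eqref{eq:wh}, $c_j\to1$ in probability, so $w$ is feasible with probability approaching one. By \eqref{eq:rate}, $w=\bU\lambda+e$ for a random vector $\lambda$ and an array $e$ with $\|e\|^2=O_P(r_N/(nT))$. Since $w\in\Lz$, we also have $w=\widetilde\bU\lambda+\Pi_\Lz e$. As $\widetilde\bU'w=\pi$, the projection of $w$ on $\{\widetilde\bU\lambda:\lambda\in\R^p\}$ is $w^\fe$. Therefore
$$V-V^\fe\le\|w\|^2-\|w^\fe\|^2=\|w-w^\fe\|^2\le\|e\|^2.$$
Dividing by $V^\fe$ and using \eqref{eq:fe} proves the claim.

\medskip
\emph{Point 4.} Since $\wh\in\Lz$, we may assume that $\alpha_i(0)=\gamma_t(0)=0$. Then $\sum_{i,t}m_{it}(X_{it})^2=O_P(nT)$. By \eqref{eq:pyth}, \eqref{eq:fe}, Point 2 and the Cauchy-Schwarz inequality,
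$$\theta=\frac1{nT}\sum_{i,t}h_\pi(U_{it})\big[\alpha_i(X_{it})+\gamma_t(X_{it})\big]+o_P(1).$$
Let $\mathcal F$ be the set of functions that vanish at $0$ and whose gradient is bounded by $B$ and $B$-Lipschitz. For $f\in\mathcal F$, let $\Delta_{it}(f)=h_\pi(U_{it})f(X_{it})-\pi'\nabla f(X_{it})$. Gaussian integration by parts gives $E[\Delta_{it}(f)]=0$.

By the Arzel\`a-Ascoli theorem, $\mathcal F$ is totally bounded for the norm $\sup_x(|f(x)|+|\nabla f(x)|)/(1+|x|^2)$. For this norm, $f\mapsto\Delta_{it}(f)$ is Lipschitz with the integrable constant $C(1+|U_{it}|^3)$. Applying the law of large numbers on a finite net yields
$$\max_iE\Big[\sup_{f\in\mathcal F}\Big|\frac1T\sum_t\Delta_{it}(f)\Big|\Big]\to0,$$
and likewise for columns. Hence $\sum_{i,t}[\Delta_{it}(\alpha_i)+\Delta_{it}(\gamma_t)]=o_P(nT)$, however $\alpha_i$ and $\gamma_t$ depend on $\bX$. $\Box$

\subsection*{Proof of Theorem \ref{t:short}}

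For a set of units $A$, let $I(A)$ be the inverse of the value of \eqref{eq:qp} on that sub-panel. Let $w^A$ be the solution, with $w^A=0$ if $I(A)=0$. If $A_1,\dots,A_J$ are disjoint and $\sum_jI(A_j)>0$, the array
\begin{equation}\label{eq:pool}
\sum_jI(A_j)w^{A_j}\Big/\sum_jI(A_j)
\end{equation}
is feasible on their union, and its squared norm is $1/\sum_jI(A_j)$. So $I$ is superadditive. By the Cauchy-Schwarz inequality, $I(A)\le\sum_{i\in A}\|X_i\|^2/|\pi|^2$.

Write $I_n=I(\{1,\dots,n\})=1/V$. By the subadditive ergodic theorem \citep{kingman}, a nonnegative superadditive function of an i.i.d.\ sequence with $\sup_kE[I_k]/k<\infty$ satisfies, almost surely,
$$I_n/n\to\mathcal I:=\sup_kE[I_k]/k=\lim_kE[I_k]/k.$$
Also, $\wh$ is the point of smallest norm in a convex set, so any feasible $w$ satisfies
\begin{equation}\label{eq:conv}
\|w-\wh\|^2\le\|w\|^2-V.
\end{equation}

\emph{Point 1.} If $\mathcal I=0$, then $I_k=0$ almost surely for every $k$. The claim follows from Point 3 of Theorem \ref{t:bound}.

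\medskip
\emph{Point 2.} Take $\eta>0$ small, and $y^1,\dots,y^p$ as above. With positive probability, for each $j\le p$, $(X_{it},X_{it'})$ is as close as we wish to $(z-\eta y^j,z+\eta y^j)$ for unit $2j-1$, and to $(z+\eta y^j,z-\eta y^j)$ for unit $2j$. Let $w^j$ be the array of the difference-in-differences between these two units from $t$ to $t'$. By Lemma \ref{l:ref}, $w^j\in\K$, and $\bX'w^j$ is close to $4\eta y^j$. So $\pi$ is a positive combination of the $\bX'w^j$. Hence $E[I_{2p}]>0$.

\medskip
\emph{Point 3.} Fix $k$ with $E[I_k]>0$. Let $w^{(k)}$ be the array \eqref{eq:pool} for $\lfloor n/k\rfloor$ consecutive groups of $k$ units. By \eqref{eq:conv}, almost surely,
$$\limsup_n\,n\|w^{(k)}-\wh\|^2\le\epsilon_k:=k/E[I_k]-1/\mathcal I.$$
The variable $I(A)|\ip{w^A}Y|$ is at most $(I(A)\sum_{i\in A}\|Y_i\|^2)^{1/2}$, and is thus integrable. By the strong law of large numbers, $\ip{w^{(k)}}Y$ converges to a constant $c_k$. Then $\limsup_n|\widehat\theta-c_k|\le(\epsilon_kE\|Y_i\|^2)^{1/2}$. Since $\epsilon_k\to0$, $(c_k)$ is a Cauchy sequence and $\widehat\theta$ converges to its limit. The same argument applies to $\theta$, with $E[Y_i|X_i]$ in place of $Y_i$. By iterated expectations, the constants $c_k$ are unchanged.

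\medskip
\emph{Point 4.} We first show that no unit has a non-negligible weight. Split the units into $J\ge2$ groups of nearly equal sizes, and let $V_{-j}$ be the value of \eqref{eq:qp} without group $j$. As units are i.i.d., $V_{-j}/V\to J/(J-1)$ in probability. The solution without group $j$ is feasible in the full panel and vanishes on that group. By \eqref{eq:conv}, $\|\wh_i\|^2\le V_{-j}-V$ for every $i$ in group $j$. Since $J$ is arbitrary,
\begin{equation}\label{eq:lev}
\max_i\|\wh_i\|^2/V=o_P(1).
\end{equation}

Let $e_i=\wh_i'\varepsilon_i$. Given $\bX$, the $e_i$ are independent and centered, and they sum to $\widehat\theta-\theta$. By Assumption \ref{h:err}, $V/B\le s^2\le BV$ and
$$\sum_iE[e_i^4|\bX]/s^4\le B^3\max_i\|\wh_i\|^2/V=o_P(1).$$
Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives $\sum_ie_i^2/s^2\to1$ in probability.

Since $X_i$ is bounded, replacing $(\widehat\tau,\widehat\beta)$ by its limit changes $\widehat s$ by $o_P(\sqrt V)$. After this replacement, $\widehat s^{\,2}=\sum_i(e_i+d_i)^2$, where the $d_i$ are functions of $\bX$. Let $d^2=\sum_id_i^2$. Given $\bX$, $\sum_ie_id_i$ is centered, with variance at most $Bd^2\max_i\|\wh_i\|^2$. By \eqref{eq:lev}, it is $o_P(s^2+d^2)$. Hence $\widehat s^{\,2}=(1+o_P(1))(s^2+d^2)$, which proves the last claim. $\Box$

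\subsection*{Proof of Theorem \ref{t:two}}

For $c\ge0$, let $\psi_c(x)=(x-c)1\{x\notin[0,c]\}$. This equals $(x-c)^+$ for $x\ge0$ and $x-c$ for $x<0$. So $c\mapsto E[\psi_c(\Delta D_i)]$ is continuous and strictly decreasing, is nonnegative at $0$, and tends to $-\infty$. Its unique zero is the number $c$ of the theorem. Write $\psi=\psi_c$ and $H=E[\psi(\Delta D_i)^2]=E[\psi(\Delta D_i)\Delta D_i]$. Since $nV^\fe\to2/\Var(\Delta D_i)$, we must show that $nV\to2/H$.

A feasible array has $w_{i2}=-w_{i1}=\omega_i$, with $\sum_i\omega_i=0$. By Lemma \ref{l:scalar}, $\omega_i\ge0$ when $\Delta D_i>0$. Hence, almost surely,
$$1=\sum_i\omega_i(\Delta D_i-c)\le\sum_i\omega_i\psi(\Delta D_i).$$
By the Cauchy-Schwarz inequality, $V\ge2/\sum_i\psi(\Delta D_i)^2$. So $\liminf nV\ge2/H$.

Conversely, fix $\delta>0$ small. Choose finitely many disjoint intervals of length $\delta$, each containing the midpoint $(D_{i1}+D_{i2})/2$ with positive probability, and together with probability at least $1-\delta$. Let $\omega_i=\psi(\Delta D_i)$ if the midpoint of unit $i$ is in one of them and $|\Delta D_i|>\delta$, and $\omega_i=0$ otherwise. Within each interval, rescale the positive $\omega_i$ by a common factor so that the $\omega_i$ sum to zero. By independence, each factor converges almost surely to a limit that does not depend on the interval and tends to one as $\delta\to0$.

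If $\omega_i\ne0$, it has the sign of $\Delta D_i$, and the center of the unit's interval lies between $D_{i1}$ and $D_{i2}$. Applying Lemma \ref{l:ref} to each interval shows that the array $w_{i2}=-w_{i1}=\omega_i$ is in $\K$. Thus
$$nV\le\frac{2n\sum_i\omega_i^2}{(\sum_i\omega_i\Delta D_i)^2}.$$
Letting $n\to\infty$ and then $\delta\to0$ gives $\limsup nV\le2/H$. $\Box$

\end{document}
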